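# Multi-Stage Robust Linear Optimization with Uncertain Recourse Is coNEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust dual dynamic programming solves multi-stage robust linear problems in finite time if the objective and the recourse matrices are deterministic. Otherwise, it comes with an asymptotic guarantee only. We show that uncertain recourse matrices pose a barrier to every method, even at constant accuracy. For any fixed $\varepsilon>0$, it is coNEXP-hard to distinguish optimal value $0$ from optimal value at least $1-\varepsilon$. This holds when all costs lie in $[0,1]$, each stage has one uncertain parameter and at most 14 state variables, and the recourse is relatively complete and continuous. For bounded problems with such recourse and stage-wise polytopic uncertainty, approximation also belongs to coNEXP, and it belongs to PSPACE if the recourse matrices are deterministic. We further construct $T$-stage instances of value $0$ in which every policy with worst-case cost below $1/2-\varepsilon$ oscillates at least $2^{2^{T^\kappa}}$ times in a single parameter, for some $\kappa>0$. This gives unconditional lower bounds for piecewise polynomial decision rules and polyhedral cost to-go approximations.

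*Key words:* robust optimization, multi-stage problems, uncertain recourse, hardness of approximation, interactive proofs

## 1. Introduction

We ask how hard it is to approximate the optimal value $v^\star$ of

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\max_{\boldsymbol\xi\in\Xi}\ \sum_{t=1}^T \boldsymbol q_t(\boldsymbol\xi_t)^\top \boldsymbol x_t(\boldsymbol\xi^t)\\[2mm]
\text{subject to} & \boldsymbol T_t(\boldsymbol\xi_t)\,\boldsymbol x_{t-1}(\boldsymbol\xi^{t-1})+\boldsymbol W_t(\boldsymbol\xi_t)\,\boldsymbol x_t(\boldsymbol\xi^t)\ge \boldsymbol h_t(\boldsymbol\xi_t)\qquad\forall\boldsymbol\xi\in\Xi,\ t=1,\dots,T.
\end{array}\tag{1}
$$

The continuous decision $\boldsymbol x_t\in\mathbb R^{n_t}$ may be any function of the history $\boldsymbol\xi^t=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_t)$. The stage-$t$ data are affine in $\boldsymbol\xi_t$, the first stage is deterministic, and $\boldsymbol x_0=\boldsymbol 0$. The problem has *fixed recourse* if the matrices $\boldsymbol W_t$ are constant, and *uncertain recourse* otherwise. Uncertain recourse arises when a constraint multiplies a current decision by a price or a yield.

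Two stages suffice for NP-hardness (Guslitser 2002), and the two-stage decision problem with fixed recourse is coNP-complete (Poss et al. 2026). Multi-stage problems are known to be PSPACE-hard when the decisions are discrete (Goerigk et al. 2022, Grüne et al. 2026). These results say little about convex problems with many small stages, which are the natural domain of dynamic programming.

For such problems, Georghiou et al. (2019) introduced robust dual dynamic programming (RDDP), which encloses each cost to-go function between two polyhedral bounds. They prove finite convergence for deterministic $\boldsymbol q_t$ and $\boldsymbol W_t$ and, under further conditions, asymptotic convergence in general. They also use an instance with uncertain recourse and an irrational solution to argue that piecewise affine approximations cannot terminate finitely. Later analyses bound the iteration counts of related schemes by polynomials in the horizon, the inverse accuracy and a Lipschitz constant, when the state dimension is fixed (Zhang and Sun 2020, Lan 2022, Leclère 2026). The lower bound of Zhang and Sun (2020) concerns specific algorithms and is also polynomial in fixed dimension.

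The main alternative is to restrict the policy to affine, polynomial or piecewise defined decision rules (Ben-Tal et al. 2004, Bertsimas et al. 2011, Bertsimas and Dunning 2016). Xu and Hanasusanto (2018) develop such rules for uncertain recourse and call for a global solution method built on them.

An irrational solution is no obstacle to approximation. One may therefore hope that bounded costs, relatively complete recourse and a few state variables make problem (1) tractable at modest accuracy. We refute this with four results.

1. For every fixed $\varepsilon>0$, it is coNEXP-hard to distinguish $v^\star=0$ from $v^\star\ge1-\varepsilon$ (Theorem 1). The instances have costs in $[0,1]$, small integer data, one uncertain parameter and at most 14 state variables per stage, and relatively complete and continuous recourse. Unless EXP = NEXP, even exponential time does not suffice to improve appreciably on the trivial bounds $0$ and $1$.
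2. For bounded instances with stage-wise polytopic uncertainty and relatively complete, continuous recourse, the approximation problem is coNEXP-complete (Theorem 2).
3. There are instances of the same type as in item 1 with $v^\star=0$ in which every policy of cost below $1/2-\varepsilon$ oscillates at least $2^{2^{T^\kappa}}$ times (Theorem 3). Piecewise polynomial rules and polyhedral cost to-go approximations that guarantee this accuracy must have comparable size. No complexity hypothesis is needed.
4. Uncertain objectives behave differently from uncertain recourse. With fixed recourse and the assumptions of item 2, approximation is in PSPACE, although an uncertain objective makes exact solution coNEXP-hard (Theorem 4).

The reduction lets the adversary encode an exponentially long probabilistically checkable proof (Babai et al. 1991) in the digits of one parameter. The later stages inspect a few of these digits. The decision maker's bets take the place of random coins, and uncertain recourse rewards her for extremely small inconsistencies of the adversary.

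Several ingredients have precedents. Ivanov and de Rougemont (1999) showed that real-valued messages strengthen interactive proofs, and that one real constant yields such proofs for all Boolean languages; see also Baartse and Meer (2019). This anticipates our use of a real number as a table. Our digit test adapts the halving protocol of Pietrzak (2019). Block et al. (2021) and Hoffmann et al. (2022) made that protocol sound in arbitrary groups through parallel copies, the latter with exponents divisible by all small primes. We choose the random multiplier so that one copy suffices, which keeps the state dimension fixed. Replacing probabilities by bets is the idea behind game-theoretic probability (Shafer and Vovk 2001). Generating powers of a parameter through the recourse matrix is taken from Georghiou et al. (2019, §EC.3).

Section 2 states the assumptions. Section 3 develops a class of games, which Section 4 converts into instances of (1). Section 5 proves the matching upper bound. Section 6 treats decision rules, dual dynamic programming and fixed recourse, and Section 7 concludes.

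**Notation.** Distances are measured in the maximum norm. We write $\alpha\equiv\beta$ if $\alpha-\beta\in\mathbb Z$, and $\operatorname{frac}(\alpha)$ for the fractional part of $\alpha$. The bit length of the input is $I$. The classes EXP and NEXP refer to deterministic and nondeterministic time $2^{\operatorname{poly}(I)}$, and coNEXP consists of the complements of the languages in NEXP.

## 2. Problem Formulation

### 2.1. Assumptions

An instance lists the rational data of each stage. Define the stage-wise feasible sets and the reachable sets by

$$
F_t(\boldsymbol x,\boldsymbol\xi_t)=\{\boldsymbol x':\boldsymbol T_t(\boldsymbol\xi_t)\boldsymbol x+\boldsymbol W_t(\boldsymbol\xi_t)\boldsymbol x'\ge\boldsymbol h_t(\boldsymbol\xi_t)\},\qquad
R_0=\{\boldsymbol 0\},\quad R_t=\bigcup_{\boldsymbol x\in R_{t-1},\,\boldsymbol\xi_t\in\Xi_t}F_t(\boldsymbol x,\boldsymbol\xi_t).
$$

We work under four conditions.

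**(A1) Boundedness.** The constraints of each stage include $\|\boldsymbol x_t\|\le M$, where $M$ is part of the input.

**(A2) Relatively Complete Recourse.** The map $F_t$ has nonempty values on $R_{t-1}\times\Xi_t$.

**(A3) Uncertainty Set.** We have $\Xi=\Xi_1\times\dots\times\Xi_T$ for nonempty polytopes $\Xi_t$ given by inequalities, and $\Xi_1$ is a singleton.

**(A4) Continuous Recourse.** The map $F_t$ is continuous on $R_{t-1}\times\Xi_t$ in the Hausdorff metric.

The first three conditions follow Georghiou et al. (2019), with the bound $M$ made explicit. The fourth is weaker than their requirement that $\boldsymbol q_t$ and $\boldsymbol W_t$ be deterministic, because fixed recourse implies continuity by the error bound of Hoffman (1952). Under (A1) and (A3), each $R_t$ is compact.

We write $\mathcal Q_t(\boldsymbol x_{t-1})$ for the optimal worst-case cost of the stages $t,\dots,T$. The *state variables* of a stage are its decisions that occur in the constraints of the next stage.

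### 2.2. The Approximation Problem

We express approximation as a promise problem.

> **Gap Problem.**
> *Instance.* An instance of (1) satisfying (A1)–(A4), and rationals $\underline v<\overline v$ such that $v^\star\le\underline v$ or $v^\star\ge\overline v$.
> *Question.* Is $v^\star\le\underline v$?

Our main lower bounds use *normalized* instances. These satisfy (A1)–(A4) and have the following properties.

- $\Xi_t=[0,1]$ for all $t\ge2$.
- Each stage has at most 15 decision variables, at most 14 state variables and $O(1)$ constraints.
- All data are integers of magnitude $O(T)$, where the constant may depend on the fixed accuracy.
- The objective is a single last-stage variable $c$, which is constrained to $[0,1]$.

We rely on two published results.

**Fact 1** (Babai et al. 1991; see also Arora and Barak 2009, Chapter 11). *For every $\mathcal L\in\mathrm{NEXP}$ and $\gamma>0$, there is a probabilistic polynomial-time oracle machine $V$ with the following property. If $w\in\mathcal L$, some oracle makes $V$ accept $w$ with probability $1$. If $w\notin\mathcal L$, every oracle makes $V$ accept $w$ with probability at most $\gamma$.*

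**Fact 2** (Basu et al. 2006, Theorem 14.16). *Consider a formula over the reals with one free variable, at most two quantifier blocks, $n\ge2$ variables and $s$ polynomials of degree at most two. It is equivalent to a quantifier-free formula in $(2s)^{\operatorname{poly}(n)}$ polynomials of degree $2^{\operatorname{poly}(n)}$. If the input coefficients are $k$-bit integers, the output coefficients are integers with $k\,2^{\operatorname{poly}(n)}$ bits.*

## 3. Register Games

This section constructs games in which a prover commits to a real number and can later establish any of its first exponentially many digits. False claims about these digits are rejected with high probability.

### 3.1. Rules and Tolerances

There are ten registers $O,A,C,U,S,Z,X,B_1,B_2,B_3$, all initially zero. A *program* is a fixed list of $N$ steps, each of which designates a register. In step $i$, the prover writes a number $\zeta_i\in[0,1]$ into that register. Let $\boldsymbol z_i\in[0,1]^{10}$ be the register contents after step $i$. There are four types of steps.

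- A *free step* imposes no condition.
- A *bit step* requires $\zeta_i\in\{0,1\}$.
- A *coin step* tosses a fair public coin and requires $\zeta_i$ to equal the outcome, $0$ or $1$.
- An *assignment*, written with "$\leftarrow$", requires $\zeta_i=f_i(\boldsymbol z_{i-1})$. Here $f_i$ is affine, its coefficients (including the constant) lie in $\frac13\mathbb Z$, and their absolute values sum to at most $6$.

An assignment also acts as a test, since it can be satisfied only if $f_i(\boldsymbol z_{i-1})\in[0,1]$. We require that step 1 is free and that the last step writing to $B_1$ is a bit step. The final content $o$ of $B_1$ is the *output*.

For $0\le\delta<1/2$, a play $\boldsymbol\zeta\in[0,1]^N$ is *$\delta$-legal* if every assignment holds within $\delta$ and every move in a bit or coin step is within $\delta$ of a bit. That bit is the *label* of the move. A $0$-legal play is *legal*.

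A *strategy* specifies each $\zeta_i$ as a function of the coin outcomes up to and including step $i$. A run is a *$\delta$-success for $b$* if it is $\delta$-legal, the labels of its coin steps equal the outcomes, and its output has label $b$. Let $p_\delta(\alpha,b)$ be the largest probability of this event over all strategies with $\zeta_1=\alpha$.

From now on, we fix

$$\delta=2^{-8\cdot4^N}.\tag{2}$$

This tolerance is too small to help the prover.

**Lemma 1 (Rounding).** *For every $\alpha\in[0,1]$, there is $\alpha'\in[0,1]$ such that $p_0(\alpha',b)\ge p_\delta(\alpha,b)$ for both $b=0$ and $b=1$.*

*Proof.* Take an optimal strategy for each $b$. We form a linear program with one common variable for $\zeta_1$ and one variable $\tau$. It has a further variable for each $b$, each step $i\ge2$ and each sequence of coin outcomes up to step $i$. There are at most $4^N$ variables, and we restrict all of them to $[0,1]$.

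Along each successful run of either strategy, we require every bit and coin step to be within $\tau$ of its label and every assignment to hold within $\tau$. We minimize $\tau$. The two strategies provide a feasible solution with $\tau=\delta$.

After multiplication by $3$, the data are integral and each row of the constraint matrix has absolute sum at most $24$. By Cramer's rule and Hadamard's inequality, the optimal value is either $0$ or at least $24^{-4^N}>\delta$. Hence it is $0$. An optimal solution defines two strategies with a common first move $\alpha'$ that succeed exactly wherever the original ones succeeded approximately. □

### 3.2. Computing with Ten Registers

In the rest of Section 3, we consider legal plays whose coin steps equal the outcomes. Bits are stored on a stack: if $b_1,\dots,b_m$ are stored, most recent first, then $Z=\sum_j2b_j3^{-j}$.

**Lemma 2 (Basic Operations).** *Each of the following operations can be implemented with polynomially many steps:*

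1. *evaluating a Boolean circuit on stored bits and storing the results;*
2. *setting one of $A,C,S$ to the sum of two registers among $O,A,C,U,S,B_3$ modulo one;*
3. *setting $S\equiv rY$, where $Y\in\{O,A,C,U\}$ and $r\ge0$ is an integer stored in binary.*

*In each case a legal continuation exists, and every legal continuation gives the stated result. Apart from the target, only $X,B_1,B_2,B_3$ change. There is also a sequence of four steps that has a legal continuation if and only if $S\equiv C$.*

*Proof.* A bit in register $B$ is stored by $Z\leftarrow(Z+2B)/3$. To fetch $b_j$ into $B$, set $X\leftarrow Z$ and repeat the following $j$ times: make a bit step on $B$ and set $X\leftarrow3X-2B$. We have $X\le1/3$ if the leading stored bit is $0$ and $X\ge2/3$ otherwise. Thus exactly the correct choice of $B$ is legal.

For a NAND gate, fetch the inputs into $B_1$ and $B_2$, make a bit step on $B_3$, and set $X\leftarrow B_1+B_2+2B_3-2$. This is legal exactly when $B_3=1-B_1B_2$. Storing $B_3$ completes the gate, which proves claim 1.

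For claim 2, make a bit step on $B_2$ and assign the sum minus $B_2$ to the target.

For claim 3, suppose that $B_1$ holds a bit. Make a free step on $B_3$, followed by

$$X\leftarrow B_1-B_3,\qquad X\leftarrow Y-B_3,\qquad X\leftarrow1-B_1-Y+B_3.$$

These steps are legal exactly when $B_3=B_1Y$. Now set $S\leftarrow0$ and process the binary digits of $r$, starting from the most significant one. For each digit, double $S$ modulo one, fetch the digit into $B_1$, and add $B_1Y$ to $S$ modulo one.

To test $S\equiv C$, make bit steps on $B_1$ and $B_2$, then set $X\leftarrow S-C+B_1-B_2$ and $X\leftarrow-X$. The last assignment is legal only if $X=0$. □

### 3.3. Reading Remote Digits

Let $\ell\ge1$, let $K\ge4$ be a power of two, and set $\Lambda=K!$. To each address $a\in\{0,\dots,2^\ell-1\}$ we assign the exponent $\nu(a)=K2^\ell+a$. Every $\alpha\in[0,1]$ then defines a table

$$
\pi_\alpha(a)=\begin{cases}1&\text{if }\operatorname{frac}(\Lambda^{\nu(a)}\alpha)\in[1/2,3/4],\\0&\text{otherwise.}\end{cases}
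$$

Suppose that $O=\alpha$ and that the binary digits $a_0,\dots,a_{\ell-1}$ of $a$ are stored, with $a_0$ the least significant. The routine $\mathrm{Read}(a)$ has three parts.

1. **Claim:** Set $A\leftarrow O$. Make a free step on $C$ and a bit step on $B_1$. Set $X\leftarrow4C-2B_1$, and store $B_1$ as the *answer*.
2. **Halving:** For $s=0,\dots,\ell-1$:
   - (a) Replace $A$ by $\Lambda^{a_s}A$ modulo one.
   - (b) Make a free step on $U$.
   - (c) Use coin steps to draw $j,k$ independently and uniformly from $\{1,\dots,K\}$. Compute $r=k\Lambda^j$.
   - (d) Replace $C$ by $C+rU$ and $A$ by $U+rA$, both modulo one.
3. **Check:** Test whether $C\equiv\Lambda^KA$.

All multipliers have $O(K^2\log K)$ bits. By Lemma 2, the routine has $\operatorname{poly}(K,\ell,m)$ steps, where $m$ is the initial length of the stack.

**Lemma 3 (Digit Test).**

*(i) If $\operatorname{frac}(\Lambda^{\nu(a)}\alpha)\in[b/2,\,b/2+1/4]$ for a bit $b$, the prover can complete $\mathrm{Read}(a)$ legally with answer $b$ for all coin outcomes.*

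*(ii) After any legal history and under any strategy, the probability that $\mathrm{Read}(a)$ is completed legally with an answer other than $\pi_\alpha(a)$ is at most $2\ell/K$.*

*Proof.* We calculate in the group $\mathbb R/\mathbb Z$. Put $\nu_s=\lfloor\nu(a)/2^s\rfloor$, so that $\nu_s=2\nu_{s+1}+a_s$ for $s<\ell$ and $\nu_\ell=K$. The *error* at the start of round $s$ is $\Delta=C-\Lambda^{\nu_s}A$. The final check succeeds exactly when the error after the last round is zero.

Write $\nu=\nu_{s+1}\ge K$. After (a), we have $\Delta=C-\Lambda^{2\nu}A$. After (b), let $\Gamma=U-\Lambda^\nu A$. The error after (d) is

$$\Delta'=(C+rU)-\Lambda^\nu(U+rA)=\Delta+(r-\Lambda^\nu)\Gamma.\tag{3}$$

For (i), the prover starts with $C=\operatorname{frac}(\Lambda^{\nu(a)}\alpha)$ and always chooses $U$ so that $\Gamma=0$. The error then stays zero.

For (ii), a legal claim with answer $b$ has $C\in[b/2,\,b/2+1/4]$. A wrong answer therefore starts with a nonzero error. It suffices to show that a round with $\Delta\ne0$ yields $\Delta'=0$ with probability at most $2/K$. The element $\Gamma$ is fixed before $j$ and $k$ are drawn. We distinguish three cases by the order of $\Lambda^j\Gamma$.

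- The order is $1$. Then $r\Gamma=0$, and $\Lambda^\nu\Gamma=0$ because $\nu\ge j$. By (3), $\Delta'=\Delta\ne0$.
- The order exceeds $K$ or is infinite. Then the elements $k\Lambda^j\Gamma$, $k=1,\dots,K$, are distinct, so at most one $k$ gives $\Delta'=0$.
- The order lies between $2$ and $K$. Then it divides $\Lambda$, so $\Lambda^{j'}\Gamma=0$ for all $j'>j$. This case therefore occurs for at most one $j$.

The second and third cases each contribute a probability of at most $1/K$. □

## 4. From Register Games to Robust Optimization

Problem (1) has no coins, and its adversary may choose any point of $\Xi$. We now show that the decision maker can enforce the rules of a register game nonetheless.

### 4.1. Construction

Fix a rational $\sigma\in(0,1/4]$, a bit $\bar g$, and a program with $N\ge1/\sigma$ steps. The last condition can be met by appending steps $X\leftarrow0$, and it ensures that $N\delta\le\sigma$. We measure rule violations by

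$$
P(\boldsymbol\zeta)=\sum_{\text{bit and coin steps}}\zeta_i(1-\zeta_i)\;+\sum_{\text{assignments}}9\,\bigl(\zeta_i-f_i(\boldsymbol z_{i-1})\bigr)^2 .
$$

This quadratic polynomial is nonnegative on $[0,1]^N$ and vanishes on legal plays. If $P(\boldsymbol\zeta)\le\delta^2$, then $\boldsymbol\zeta$ is $\delta$-legal.

A monomial $\zeta_j\zeta_i$ with $j<i$ can occur in $P$ only if $\zeta_j$ is still in its register before step $i$. Grouping the monomials by their latest factor gives

$$P(\boldsymbol\zeta)=P(\boldsymbol 0)+\sum_{i=1}^N\zeta_i\,\mu_i(\boldsymbol z_{i-1},\zeta_i),$$

where each $\mu_i$ is affine with integer coefficients of magnitude $O(N)$.

Let $L=2N+2$ and $T=1+N+L$. A superscript "$-$" marks a variable of the preceding stage.

**First stage.** Set $\boldsymbol z=\boldsymbol 0$, $e=P(\boldsymbol 0)$, $y=\sigma$ and $u=0$.

**Game stages.** In stage $t=i+1$, $i=1,\dots,N$, the parameter $\xi_t$ plays the role of $\zeta_i$. The vector $\boldsymbol z$ equals $\boldsymbol z^-$, except that the register designated by step $i$ equals $\xi_t$. The other constraints are

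$$
\begin{gathered}
d=\mu_i(\boldsymbol z^-,\xi_t),\qquad e=e^-+\xi_t\,d,\qquad 0\le y\pm u\le1,\\
y=\begin{cases}y^-+(2\xi_t-1)u^-&\text{if step }i\text{ is a coin step},\\y^-&\text{otherwise},\end{cases}
\end{gathered}\tag{4}
$$

together with $0\le g\le\bar g$ if $i=1$ and $g=g^-$ if $i>1$. Thus $e$ accumulates the violations. The decision maker holds a capital $y$, bets $u$ on the next coin, and makes a guess $g$ of the output after seeing the first move.

**Squaring stages.** In stage $t=N+1+j$, $j=1,\dots,L$, we write $\eta_j=\xi_t$. The variables $y$, $g$ and the output $o$ are copied. We impose

$$
w_1=\xi_t,\qquad w_{k+1}=\xi_tw_k\ \ (k=1,2,3),\qquad e=e^-+w_2-2\xi_tw_2^-+w_4^- .
$$

For $j=1$, the symbols $w_2^-$ and $w_4^-$ stand for $1/16$ and $1/256$. With $\eta_0=1/4$, the final value of $e$ is

$$e=P(\boldsymbol\zeta)+\sum_{j=1}^L(\eta_j-\eta_{j-1}^2)^2\ \ge0.\tag{5}$$

**Settlement.** The last squaring stage has three more variables, with the constraints

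$$
\rho,c\in[0,1],\qquad \rho'=\xi_T\rho,\qquad \xi_T\rho'\le64e,\qquad c\ge\pm(g-o)-\sigma-y-\rho.\tag{6}
$$

The objective is $c$. The decision maker pays for a wrong guess, but she may deduct her capital and a rebate $\rho$ that satisfies $\eta_L^2\rho\le64e$.

**Lemma 4 (Regularity).** *After scaling the constraints and adding redundant bounds, the instance is normalized.*

*Proof.* A game stage has the 14 state variables $\boldsymbol z,e,y,u,g$ and the additional variable $d$. The other stages have fewer variables. All coefficients and all reachable values are $O(N)$, and the denominators are bounded for fixed $\sigma$. It remains to verify (A2) and (A4).

The constraints (4) keep $y$ in $[0,1]$, so $u=0$ is always feasible. By (5), the choice $\rho=0$ and $c=1$ is always feasible in (6). This proves (A2).

For (A4), the variables not determined by equations range over the intervals

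$$
|u|\le\min\{y,1-y\},\quad g\in[0,\bar g],\quad 0\le\rho\le\frac{64e}{\max\{64e,\eta_L^2\}},\quad \max\{0,|g-o|-\sigma-y-\rho\}\le c\le1.
$$

The denominator does not vanish on reachable states, because $e=0$ implies $\eta_L=4^{-2^L}=\delta>0$. Hence all endpoints are continuous. The remaining variables depend continuously on these variables, the previous state and the parameter. □

### 4.2. Analysis

The adversary can withhold the full rebate only by following the rules almost exactly.

**Lemma 5 (Enforcement).** *If $64e\le\eta_L^2$ in stage $T$, the play is $\delta$-legal.*

*Proof.* By (5), we have $|\eta_j-\eta_{j-1}^2|\le\eta_L/8\le1/8$ for all $j$. Induction gives $\eta_j\le1/4$. For $\omega_j=4^{-2^j}$, it follows that

$$|\eta_j-\omega_j|\le\eta_L/8+|\eta_{j-1}^2-\omega_{j-1}^2|\le\eta_L/8+\tfrac12|\eta_{j-1}-\omega_{j-1}|.$$

Since $\eta_0=\omega_0$, we obtain $|\eta_L-\omega_L|\le\eta_L/4$. Now $\omega_L=\delta$ by (2), so $\eta_L\le4\delta/3$. Therefore $P(\boldsymbol\zeta)\le e\le\delta^2$. □

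Next, the decision maker can insure herself against an unlikely output, even though the adversary controls the coins.

**Lemma 6 (Hedging).** *Suppose that $\zeta_1=\alpha$ and $p_\delta(\alpha,b)\le\sigma$. There is a feasible nonanticipative choice of bets such that the final capital satisfies $y\ge1-\sigma$ on every $\delta$-legal play whose output has label $b$.*

*Proof.* Let $p^{(i)}$ be the largest probability of a $\delta$-success for $b$ given the first $i$ moves. Past coin outcomes are read from the labels, and $p^{(i)}=0$ if a rule has already been violated by more than $\delta$. Let $y_i$ be the capital after step $i$. We maintain the invariant

$$y_i\ge(1-\delta)^i\,p^{(i)}.$$

It holds for $i=1$ by assumption. If step $i+1$ is not a coin step, then $p^{(i+1)}\le p^{(i)}$, and we choose $u=0$.

Otherwise, $p^{(i)}=(\bar p^{\,0}+\bar p^{\,1})/2$, where $\bar p^{\,\beta}$ is the maximum of $p^{(i+1)}$ over the moves within $\delta$ of $\beta$. By the invariant and $y_i\le1$, there are numbers $y^\beta\in[(1-\delta)^i\bar p^{\,\beta},1]$, $\beta=0,1$, with mean $y_i$. The bet $u=(y^1-y^0)/2$ is feasible and gives

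$$y_{i+1}=(1-\zeta_{i+1})\,y^0+\zeta_{i+1}\,y^1.$$

If $\zeta_{i+1}$ is within $\delta$ of a bit $\beta$, then $y_{i+1}\ge(1-\delta)y^\beta\ge(1-\delta)^{i+1}p^{(i+1)}$. If it is not, then $p^{(i+1)}=0$. The invariant is preserved in both cases.

On the plays in question, $p^{(N)}=1$, and hence $y_N\ge1-N\delta\ge1-\sigma$. □

**Proposition 1 (Simulation).**

*(i) If $p_0(\alpha,b)=1$, every $\boldsymbol x_2\in F_2(\boldsymbol x_1,\alpha)$ satisfies $\mathcal Q_3(\boldsymbol x_2)\ge|g-b|-2\sigma$.*

*(ii) If for every $\alpha\in[0,1]$ there is $b\in\{0,\bar g\}$ with $p_0(\alpha,1-b)\le\sigma$, then $v^\star=0$.*

*Proof.* For (i), the adversary follows a strategy that succeeds for all coin outcomes. At each coin step he selects an outcome with $(2\xi_t-1)u^-\le0$. The play is legal, its output is $b$, and $y\le\sigma$. He then chooses $\eta_j=4^{-2^j}$. This gives $e=0$ and $\eta_L>0$, so that $\rho=0$. The bound follows from (6).

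For (ii), suppose that $\xi_2=\alpha$. Applying the hypothesis to the number $\alpha'$ from Lemma 1 yields $b\in\{0,\bar g\}$ with $p_\delta(\alpha,1-b)\le\sigma$. The decision maker guesses $g=b$ and uses the bets of Lemma 6 for the output $1-b$.

If $64e\ge\eta_L^2$, she chooses $\rho=1$ and $c=0$. Otherwise, the play is $\delta$-legal by Lemma 5. If its output has label $b$, then $|g-o|\le\delta\le\sigma$. If the label is $1-b$, then $y\ge1-\sigma$. In both cases $\rho=c=0$ is feasible. □

### 4.3. Hardness of Approximation

**Theorem 1 (Inapproximability).** *For every fixed $\varepsilon\in(0,1)$, it is coNEXP-hard to distinguish normalized instances with $v^\star=0$ from those with $v^\star\ge1-\varepsilon$.*

*Proof.* Fix $\mathcal L\in\mathrm{NEXP}$ and a positive rational $\sigma\le\min\{\varepsilon/2,1/4\}$. Let $V$ be the machine from Fact 1 with $\gamma=\sigma/2$. On input $w$, we may assume that $V$ first tosses all its coins and then makes exactly $m$ queries, each encoded as an $\ell$-bit address. Both $m$ and $\ell$ are polynomial in $|w|$. The addresses and the verdict are computed from the coins and the earlier answers by circuits that can be built in polynomial time. Let $K$ be the least power of two with $2m\ell/K\le\sigma/2$.

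The program begins with a free step on $O$. It tosses and stores the coins of $V$, and it simulates $V$, answering each query $a$ by $\mathrm{Read}(a)$. It ends by fetching the verdict into $B_1$, with $1$ denoting acceptance. We convert this program into an instance with $\bar g=0$. The construction takes polynomial time, and the instance is normalized by Lemma 4.

Suppose that $w\in\mathcal L$, and let $\pi$ be an oracle with which $V$ always accepts. Set

$$\alpha=\frac12\sum_{a=0}^{2^\ell-1}\pi(a)\,\Lambda^{-\nu(a)}.$$

In the product $\Lambda^{\nu(a)}\alpha$, the addresses below $a$ contribute an integer because $\Lambda$ is even. The addresses above $a$ contribute at most $1/(2\Lambda-2)<1/4$. By Lemma 3(i), the prover can answer every query according to $\pi$. Hence $p_0(\alpha,1)=1$, and Proposition 1(i) gives $v^\star\ge1-2\sigma\ge1-\varepsilon$.

Suppose that $w\notin\mathcal L$. Any first move $\alpha$ fixes the table $\pi_\alpha$ before a coin is tossed. A legal run has output $1$ only if $V$ accepts with the oracle $\pi_\alpha$ or some answer differs from $\pi_\alpha$. By Fact 1 and Lemma 3(ii),

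$$p_0(\alpha,1)\le\sigma/2+2m\ell/K\le\sigma.$$

Proposition 1(ii) gives $v^\star=0$. □

**Corollary 1 (Algorithms and Certificates).** *Consider the task of distinguishing the two cases of Theorem 1.*

*(i) For some $\kappa>0$, no deterministic algorithm solves it in time $O(2^{T^\kappa})$.*

*(ii) Neither case has certificates that exclude the other case and can be verified in polynomial time.*

*(iii) Unless $\mathrm{EXP}=\mathrm{NEXP}$, no deterministic algorithm solves it in time $2^{\operatorname{poly}(T)}$.*

*Proof.* For (i), apply the reduction to a language in EXP that is not decidable in time $O(2^{|w|})$. Such a language exists by the time hierarchy theorem. Certificates as in (ii) would place NEXP or coNEXP inside NP. Since $\mathrm{NP}\subseteq\mathrm{EXP}$ and EXP is closed under complements, either inclusion gives $\mathrm{NEXP}=\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem. Claim (iii) is immediate from Theorem 1. □

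In particular, problem (1) has no polynomial-time reformulation as a mixed-integer linear program, even approximately.

**Remark 1 (Conditioning).** At $\eta_L=\delta$, the settlement (6) amplifies changes in $e$ by the factor $64/\delta^2$, which is doubly exponential in $T$. Theorem 1 is therefore consistent with the known iteration bounds in terms of Lipschitz constants. It shows that small data, bounded costs and (A1)–(A4) together cannot replace a bound on those constants.

## 5. A Matching Upper Bound

A *scenario tree* $\mathcal T$ is a finite tree with its root in stage 1 and its leaves in stage $T$, in which each stage-$t$ node carries a point of $\Xi_t$. We assign one decision vector to each node, impose the stage constraints, and minimize the largest path cost. This is a linear program, and its value satisfies $v(\mathcal T)\le v^\star$.

We first bound the size of the trees that are needed and then the precision of their points. The first step is a multi-stage form of a standard use of Helly's theorem; compare Calafiore and Campi (2005). Let $n=\max_tn_t$.

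**Lemma 7 (Small Trees).** *Assume (A1)–(A3). If $v^\star>v$, some scenario tree with at most $n+2$ children per node satisfies $v(\mathcal T)>v$.*

*Proof.* For $E\subseteq\mathbb R^{n_t}\times\mathbb R$ and $\boldsymbol\xi\in\Xi_t$, define

$$
\Phi_t(\boldsymbol\xi,E)=\{(\boldsymbol x,\theta):(\boldsymbol x',\theta-\boldsymbol q_t(\boldsymbol\xi)^\top\boldsymbol x')\in E\text{ for some }\boldsymbol x'\in F_t(\boldsymbol x,\boldsymbol\xi)\}.
$$

By (A1), this set is closed and convex whenever $E$ is. Put $E_T=\mathbb R^{n_T}\times\mathbb R_+$ and $E_{t-1}=\bigcap_{\boldsymbol\xi\in\Xi_t}\Phi_t(\boldsymbol\xi,E_t)$. Then $(\boldsymbol x,\theta)\in E_t$ exactly when the costs after stage $t$ can be kept at most $\theta$. For a tree $\mathcal T$ rooted in stage $t$, define $E(\mathcal T)$ by the same recursion, intersecting only over the children of each node.

We claim that every compact convex set $\mathcal C$ disjoint from $E_t$ is disjoint from $E(\mathcal T)$ for some such tree with at most $n+2$ children per node. This is trivial for $t=T$. Assume it for $t$, and let $\mathcal C$ be disjoint from $E_{t-1}$. By Helly's theorem, there are $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(n+2)}\in\Xi_t$ with

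$$\mathcal C\cap\bigcap_{i=1}^{n+2}\Phi_t(\boldsymbol\xi^{(i)},E_t)=\emptyset.$$

We replace the copies of $E_t$ one at a time. For the $i$th copy, let $\mathcal C_i$ be the intersection of $\mathcal C$ with the other $n+1$ sets in their current form. The set

$$\{(\boldsymbol x',\theta-\boldsymbol q_t(\boldsymbol\xi^{(i)})^\top\boldsymbol x'):(\boldsymbol x,\theta)\in\mathcal C_i,\ \boldsymbol x'\in F_t(\boldsymbol x,\boldsymbol\xi^{(i)})\}$$

is compact, convex and disjoint from $E_t$. By induction, it is disjoint from some $E(\mathcal T_i)$. Replacing the $i$th copy by $E(\mathcal T_i)$ therefore keeps the intersection empty. Joining the trees $\mathcal T_i$, with the points $\boldsymbol\xi^{(i)}$ at their roots, under a common parent proves the claim.

Finally, we apply the claim with $t=1$ to $\mathcal C=\{(\boldsymbol x,v-\boldsymbol q_1^\top\boldsymbol x):\boldsymbol x\in R_1\}$. □

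**Lemma 8 (Modulus of Continuity).** *Assume (A1)–(A4). For each $t$ and each integer $k\ge1$, there is an integer $k'$ with $k\le k'\le k\,2^{\operatorname{poly}(I)}$ and the following property. If two points of $R_{t-1}\times\Xi_t$ are within distance $2^{-k'}$, their images under $F_t$ are within Hausdorff distance $2^{-k}$.*

*Proof.* Consider the radii $r\in(0,1]$ that have the stated property in place of $2^{-k'}$. Since $F_t$ is uniformly continuous on the compact set $R_{t-1}\times\Xi_t$, they form an interval with endpoints $0$ and $r^\star>0$.

This interval is defined by a $\forall\exists$ formula: for all pairs of arguments within distance $r$ and each point of the first image, some point of the second image lies within $2^{-k}$. Membership in $R_{t-1}$ is an existential condition in the premise, so its variables join the universal block. The formula has $\operatorname{poly}(I)$ variables and polynomials, degree at most two, and integer coefficients with $k+\operatorname{poly}(I)$ bits.

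By Fact 2, $r^\star$ is a root of a nonzero integer polynomial whose coefficients have $k\,2^{\operatorname{poly}(I)}$ bits. Cauchy's bound on nonzero roots gives the claim. □

**Theorem 2 (Completeness).** *The Gap Problem, whose instances satisfy (A1)–(A4), is coNEXP-complete.*

*Proof.* Hardness follows from Theorem 1. For membership, we show that every instance with $v^\star\ge\overline v$ has a rational scenario tree of bit length $2^{\operatorname{poly}(I)}$ and value above $\underline v$. Such a tree can be guessed and checked in exponential time, and none exists if $v^\star\le\underline v$.

Lemma 7 gives a tree $\mathcal T$ with at most $(n+2)^T$ nodes and $v(\mathcal T)>(\underline v+\overline v)/2$. Choose $k_T=\operatorname{poly}(I)$ so that moving all decisions and parameters on a feasible path by at most $2^{-k_T}$ changes its cost by at most $(\overline v-\underline v)/2$. Obtain $k_{t-1}$ from $k_t$ by Lemma 8. Since $T\le I$, we have $k_1\le2^{\operatorname{poly}(I)}$.

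Write each point in $\mathcal T$ as a convex combination of at most $\dim\Xi_t+1$ vertices of $\Xi_t$, and round the weights. This yields a rational scenario tree $\tilde{\mathcal T}$ of bit length $2^{\operatorname{poly}(I)}$ whose points have moved by at most $2^{-k_1}$.

Take an optimal solution for $\tilde{\mathcal T}$ and keep its first-stage decision. Proceeding from the root, Lemma 8 produces a feasible solution for $\mathcal T$ whose stage-$t$ decisions differ from it by at most $2^{-k_t}$. The lemma applies because the decisions of both solutions are reachable. Hence $v(\tilde{\mathcal T})\ge v(\mathcal T)-(\overline v-\underline v)/2>\underline v$. □

## 6. Consequences and Comparisons

### 6.1. Decision Rules and Dual Dynamic Programming

If $\boldsymbol q_t$ and $\boldsymbol W_t$ are deterministic and $\Xi_t=[0,1]$, the multi-affine interpolation of an optimal solution on the extreme trajectories is an optimal policy. Its second-stage decision is affine in $\xi_2$. Under uncertain recourse, even a rough approximation of this decision can be very complex.

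**Theorem 3 (Oscillating Policies).** *For every $\varepsilon\in(0,1/2)$, there are $\kappa>0$ and normalized instances with arbitrarily large $T$ and $v^\star=0$ that have the following property. For some integer $H\ge2^{2^{T^\kappa}}$ and some component $g$ of $\boldsymbol x_2$, every policy with worst-case cost below $1/2-\varepsilon$ satisfies*

$$g(j/H)<\tfrac12\ \text{ for even }j,\qquad g(j/H)>\tfrac12\ \text{ for odd }j,\qquad j=0,\dots,H.$$

*Proof.* Fix a positive rational $\sigma\le\varepsilon/2$. Given $\ell$, let $K$ be the least power of two with $2\ell/K\le\sigma$. The program makes a free step on $O$, runs $\mathrm{Read}(0)$, and fetches the answer into $B_1$. We convert it into an instance with $\bar g=1$.

By Lemma 3(ii), $p_0(\alpha,1-\pi_\alpha(0))\le\sigma$ for all $\alpha$. Hence $v^\star=0$ by Proposition 1(ii).

Let $H=2\Lambda^{\nu(0)}$. For $\alpha=j/H$ and $b=j\bmod2$, we have $\operatorname{frac}(\Lambda^{\nu(0)}\alpha)=b/2$. Lemma 3(i) and Proposition 1(i) give

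$$\mathcal Q_3(\boldsymbol x_2)\ge|g-b|-\varepsilon\qquad\text{for all }\boldsymbol x_2\in F_2(\boldsymbol x_1,j/H).\tag{7}$$

A cost below $1/2-\varepsilon$ thus requires $|g-b|<1/2$. Finally, $H\ge2^{2^\ell}$, and $T$ is polynomial in $\ell$. □

**Corollary 2 (Pieces, Cuts and Points).** *The instances of Theorem 3 satisfy the following.*

*(i) If a policy has worst-case cost below $1/2-\varepsilon$ and $g$ is piecewise polynomial on $J$ intervals with degree at most $D$, then $J(D+1)>H$.*

*(ii) Let $\hat{\mathcal Q}$ be a function of the second-stage state that is the maximum of $J$ affine functions or the lower convex envelope of $J$ points. Suppose that for all $\xi_2$, every minimizer $\boldsymbol x_2$ of $\hat{\mathcal Q}$ over $F_2(\boldsymbol x_1,\xi_2)$ satisfies $\mathcal Q_3(\boldsymbol x_2)<1/2-\varepsilon$. Then $J\ge H^{\Omega(1)}$.*

*Proof.* A polynomial of degree $D$ alternates in sign at no more than $D+1$ points. This proves (i).

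For (ii), let $\mathcal A$ be the set of all $\xi_2$ for which some minimizer has $g<1/2$. By (7), $\mathcal A$ contains $j/H$ exactly when $j$ is even, so it has at least $H/2$ connected components.

The epigraph of $\hat{\mathcal Q}$ is a polyhedron of bounded dimension, and it is described by $(J+1)^{O(1)}$ inequalities. A feasible $\boldsymbol x_2$ is a minimizer if and only if $\hat{\mathcal Q}(\boldsymbol x_2')\le\theta$ implies $\hat{\mathcal Q}(\boldsymbol x_2)\le\theta$ for all feasible $\boldsymbol x_2'$ and all $\theta$. Hence $\mathcal A$ is defined by an $\exists\forall$ formula with $O(1)$ variables and $(J+1)^{O(1)}$ polynomials of degree at most two. By Fact 2, it has at most $(J+1)^{O(1)}$ components. □

Claim (ii) covers both the lower and the upper approximations of RDDP, however the cuts and points are selected. A scheme that adds a bounded number of them per stage and iteration needs at least $H^{\Omega(1)}$ iterations before its approximation guarantees a cost below $1/2-\varepsilon$.

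### 6.2. Comparison with Fixed Recourse

If both $\boldsymbol q_t$ and $\boldsymbol W_t$ are deterministic, the extreme trajectories suffice (Georghiou et al. 2019, §4.1), and problem (1) can be solved exactly in exponential time. The case of an uncertain objective lies between this case and the general one.

**Theorem 4 (Fixed Recourse).** *Consider instances that satisfy (A1)–(A3) and have fixed recourse, with possibly uncertain $\boldsymbol q_t$, $\boldsymbol T_t$ and $\boldsymbol h_t$.*

*(i) The Gap Problem is in PSPACE.*

*(ii) It is coNEXP-hard to decide whether $v^\star<v$ for a given rational $v$, even with one uncertain parameter and a fixed number of decisions per stage.*

*Proof.* For (i), we discretize. By Hoffman (1952), there is $1\le G\le2^{\operatorname{poly}(I)}$ such that the distance of a point from any nonempty set $\{\boldsymbol x:\boldsymbol W_t\boldsymbol x\ge\boldsymbol h\}$ is at most $G$ times its largest constraint violation. Let $1\le D\le2^{\operatorname{poly}(I)}$ be a Lipschitz constant for all stage costs and constraint functions, jointly in the parameters and the decisions of norm at most $M+1$.

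For $\gamma=2^{-k}$, consider the following finite game. The adversary chooses rational points of $\Xi_t$ with $\operatorname{poly}(I,k)$ bits, where the polynomial is large enough for these points to form a $\gamma$-net. The decision maker chooses points of $\gamma\mathbb Z^{n_t}$ that have norm at most $M+1$ and violate the constraints by at most $D\gamma$. She pays $+\infty$ if she has no move. Rounding a policy shows that the value $v_\gamma$ of this game is at most $v^\star+TD\gamma$.

Conversely, run an optimal strategy of the finite game on rounded parameters, and project each of its decisions onto the true set $F_t(\boldsymbol x_{t-1},\boldsymbol\xi_t)$. This set is nonempty by (A2). The projection distances satisfy $d_t\le GD(2\gamma+d_{t-1})$ with $d_0=0$, and hence $d_t\le(3GD)^t\gamma$. It follows that $v^\star\le v_\gamma+TD(3GD)^T\gamma$.

Some $k=\operatorname{poly}(I)$ therefore ensures $|v^\star-v_\gamma|<(\overline v-\underline v)/2$. Depth-first search evaluates the finite game in polynomial space.

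For (ii), take the first $N+1$ stages of the instance in Theorem 1 and delete $e$ and $g$. The remaining constraints have fixed recourse. Charge $-\xi_td$ in each game stage, and additionally $o-y$ in the last one. The total cost is

$$P(\boldsymbol 0)+o-y-P(\boldsymbol\zeta).$$

Set $v=P(\boldsymbol 0)+1-\sigma$. If $w\in\mathcal L$, the adversary from Proposition 1(i) shows that $v^\star\ge v$.

If $w\notin\mathcal L$, Lemma 1 gives $p_\delta(\alpha,1)\le\sigma$ for all $\alpha$. Multiply the bets of Lemma 6 for the output $1$ by $\delta^2$. The scaled bets are feasible by convexity, and the final capital is $y=(1-\delta^2)\sigma+\delta^2\hat y$, where $\hat y\ge0$ is the capital under the unscaled bets. Every play falls into one of three cases.

- It is not $\delta$-legal, so that $P(\boldsymbol\zeta)>\delta^2$.
- It is $\delta$-legal with output label $1$, so that $\hat y\ge1-\sigma$.
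- It is $\delta$-legal with output label $0$, so that $o\le\delta$.

Since $\sigma\le1/4$, each case gives $o-y-P(\boldsymbol\zeta)\le1-\sigma-\delta^2/2$. Hence $v^\star<v$. □

## 7. Conclusions

The finite convergence theory of RDDP assumes a deterministic objective and fixed recourse, and each of these assumptions marks a boundary in complexity. An uncertain objective makes exact solution coNEXP-hard, but under (A1)–(A3) it leaves approximation in PSPACE. Uncertain recourse makes approximation coNEXP-complete under (A1)–(A4), and the hardness persists for an error almost as large as the range of the costs. It can also force every good policy to oscillate at least $2^{2^{T^\kappa}}$ times.

These are worst-case results, and our instances rely on a recourse coefficient that can approach zero. They show that efficient methods for uncertain recourse need an assumption beyond relatively complete and continuous recourse, such as a quantitative error bound for the stage constraints.

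We have not optimized the number of state variables or the exponent $\kappa$. We also leave open whether approximation remains in coNEXP without (A4), and whether the exact problem belongs to coNEXP.

## References

Arora, S., B. Barak. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.

Baartse, M., K. Meer. 2019. Interactive proofs and a Shamir-like result for real number computations. *Computational Complexity* **28** 437–469.

Babai, L., L. Fortnow, C. Lund. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* **1** 3–40.

Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99** 351–376.

Bertsimas, D., I. Dunning. 2016. Multistage robust mixed-integer optimization with adaptive partitions. *Operations Research* **64** 980–998.

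Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2011. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control* **56** 2809–2824.

Block, A. R., J. Holmgren, A. Rosen, R. D. Rothblum, P. Soni. 2021. Time- and space-efficient arguments from groups of unknown order. *CRYPTO 2021*.

Calafiore, G., M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming* **102** 25–46.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2019. Robust dual dynamic programming. *Operations Research* **67** 813–830.

Goerigk, M., S. Lendl, L. Wulf. 2022. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Grüne, C., B. Johannes, J. B. Orlin, L. Wulf. 2026. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

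Guslitser, E. 2002. Uncertainty-immunized solutions in linear programming. Master's thesis, Technion.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49** 263–265.

Hoffmann, C., P. Hubáček, C. Kamath, K. Klein, K. Pietrzak. 2022. Practical statistically-sound proofs of exponentiation in any group. *CRYPTO 2022*, LNCS 13508, 370–399.

Ivanov, S., M. de Rougemont. 1999. Interactive protocols over the reals. *Computational Complexity* **8** 330–345.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Mathematical Programming* **191** 717–754.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Pietrzak, K. 2019. Simple verifiable delay functions. *ITCS 2019*.

Poss, M., J. Kurtz, M. Goerigk, D. Henke. 2026. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

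Shafer, G., V. Vovk. 2001. *Probability and Finance: It's Only a Game!* Wiley.

Xu, G., G. A. Hanasusanto. 2018. Improved decision rule approximations for multi-stage robust optimization via copositive programming. arXiv:1808.06231.

Zhang, S., X. A. Sun. 2020. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759.
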